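# The Optimal Success Probability of the Generalized Linkage Test, and Lower Bounds Beyond $2^k$ Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pseudo-Boolean function is $k$-bounded if it is a real polynomial of degree at most $k$ in its input bits. Choi, Jung, and Kim find the Fourier coefficients of such a function by means of a test that decides whether some non-zero term involves bits from each of $j$ given disjoint sets. Their test makes $2^j$ evaluations and succeeds with probability at least $4^{-k}$. We show that the best possible worst-case success probability with $2^j$ evaluations is exactly $(4/3)^j2^{-k}$, for all $1\le j\le k$. Repetition then gives bounded error with $\mathcal O(3^j2^{k-j})$ evaluations. For $j\le k/10^4$, we prove that this is optimal up to an absolute constant, even among adaptive tests with two-sided error. For larger $j$, we obtain a non-matching lower bound $\Omega((2+c)^k)$ with a small absolute constant $c>0$. The bound $\Theta(3^j2^{k-j})$ holds for every $j$ if the terms that miss one of the sets may have degree up to $k+\lceil 0.6j\rceil$. Our method also shows that deciding whether a $k$-bounded function is $(k-1)$-bounded takes $\Omega((2+c)^k)$ evaluations, whereas $\mathcal O(2^k)$ suffice for polynomials over $\mathbb F_2$.

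## 1 Introduction

A *pseudo-Boolean function* assigns a real number to each string of $n$ bits. It is *$k$-bounded* if its Fourier coefficient $\widehat f(H)$ vanishes whenever $|H|>k$. Its *linkage graph* has as hyperedges the non-empty subsets of the sets $H$ with $\widehat f(H)\ne0$. We can access $f$ only by evaluating it at strings of our choice, and we count the evaluations.

Let $S_1,\dots,S_j$ be disjoint subsets of $[n]$. The *linked part* of $f$ is the sum of its Fourier terms whose sets $H$ meet every $S_i$. We call $f$ *linked* if this part is non-zero. Equivalently, the linkage graph has a hyperedge consisting of one bit from each $S_i$. A *cross-membership query* asks whether $f$ is linked.

Heckendorn and Wright [HW04] treated the case of singleton sets. Their test makes $2^j$ evaluations and detects a linked $k$-bounded function with probability at least $2^{j-k}$. Thus $\mathcal O(2^k)$ evaluations give bounded error, whatever $j$ is. Choi, Jung, and Kim [CJK08, Theorems 2 and 6] extended the test to arbitrary sets, with success probability at least $4^{-k}$. This made binary search possible and led to their algorithm for finding $m$ Fourier coefficients with $\mathcal O(m\log n)$ evaluations for constant $k$.

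The bound for finding all coefficients has since been improved. Bshouty and Mazzawi [BM10] obtained $\mathcal O(m\log n/\log m)$ for constant $k$, and Amrollahi *et al.* [AZKK19] obtained $\mathcal O(mk\log n)$. These bounds grow with $m$ and $n$, so they do not determine the cost of a cross-membership query, which is bounded in terms of $k$ alone. To our knowledge, that cost was known only to lie between $\Omega(2^k)$ and $\mathcal O(2^j4^k)$. In particular, arbitrary sets were not known to be harder than singletons.

Our tests may be randomized and adaptive, and they receive exact real values. The *advantage* of a test is its infimum probability of answering YES on a YES-instance minus its supremum probability of answering YES on a NO-instance. For a test without false alarms, this is its worst-case success probability. Let $\beta_{k,j}(q)$ be the best advantage attainable for the cross-membership query on $k$-bounded functions with $q$ evaluations, in the worst case over $n$ and $S_1,\dots,S_j$. Put
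$$M_{k,j}=3^j2^{k-j}.$$

The first result gives the optimal form of the test in [CJK08].

**Theorem 1** *Let $1\le j\le k$.*

(a) *There is a non-adaptive test with $2^j$ evaluations that never answers YES on an unlinked function. It answers YES with probability at least $2^j/M_{k,j}$ on every function whose linked part is non-zero and $k$-bounded.*

(b) *If $q<2^{k+1}$, then $\beta_{k,j}(q)\le q/M_{k,j}$. In particular,*
$$\beta_{k,j}(2^j)=(4/3)^j\,2^{-k}.$$

(c) *Consider the wider class of $(k+\lceil0.6j\rceil)$-bounded functions whose linked part is $k$-bounded. On this class, the worst-case advantage is at most $q/M_{k,j}$ for every $q$. Hence error probability $1/3$ takes $\Theta(M_{k,j})$ evaluations on this class.*

The restriction on $q$ in (b) reflects a real difficulty. From $2^{k+1}$ evaluations on, the values of a $k$-bounded function can satisfy linear relations that come from the degree bound alone, and a test might exploit them. Our main result is that they give essentially no help as long as $j$ is at most a small constant fraction of $k$.

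**Theorem 2** *Let $k$ be sufficiently large, $1\le j\le k$, and $r=\min\{j,\lfloor k/10^4\rfloor\}$. For every $q$,*
$$\beta_{k,j}(q)\le \frac{q}{M_{k,r}}+e^{-k/10^6}.$$
*Consequently, the worst-case number of evaluations needed to answer a cross-membership query on $k$-bounded functions with error probability $1/3$ is $\Theta(3^j2^{k-j})$ for $j\le k/10^4$. For larger $j$, it is $\Omega\big(2^k(3/2)^{k/10^4}\big)$. The implied constants are absolute.*

So passing from singletons to arbitrary sets necessarily costs a factor exponential in $j$. The same method applies to the question of whether the linkage graph has any hyperedge of order $k$, and to low-degree testing.

**Theorem 3** *For every $0<\gamma\le1$ there is $c>0$ such that the following holds for all sufficiently large $k$, and all $n$ sufficiently large in terms of $k$. A test with error probability at most $1/3$ needs more than $(2+c)^k$ evaluations to distinguish the $(k-1)$-bounded functions from either one of the following classes:*

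(a) *the $k$-bounded functions that are not $(k-1)$-bounded;*

(b) *the functions that differ from every $(k-1)$-bounded function on at least a $2^{-\gamma k}$ fraction of the strings.*

For functions with values in $\mathbb F_2$, testing degree less than $k$ at distance $\delta$ takes $\Theta(2^k+1/\delta)$ queries [AKK+05, BKS+10]. Both problems of Theorem 3 therefore cost $\mathcal O(2^k)$ over $\mathbb F_2$. Bafna, Srinivasan, and Sudan [BSS20] gave a test on the Boolean cube with $2^{\mathcal O(k)}\mathrm{poly}(1/\delta)$ queries over every field. Theorem 3 shows that the optimal bound over $\mathbb F_2$ fails over the reals.

The hard instances are products of $k$ random affine forms, hidden under a generic unlinked function. A test must find a linear relation that separates the product from the unlinked functions. Relations valid for unlinked functions of all degrees are handled by a short induction, which produces the factor $3^j$. Every other relation yields a *null design*. The main technical step, Theorem 8, shows that a random product almost always vanishes on the entire support of a null design of nearly minimum size.

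Section 2 collects known facts. Section 3 proves Theorem 1. Section 4 proves Theorem 8 and derives Theorems 2 and 3. Section 5 comments on the bounds, and Section 6 states what remains open.

## 2 Preliminaries

### 2.1 Linkage Test Function

We write bits as $\pm1$. Then $f=\sum_H\widehat f(H)\psi_H$ with $\psi_H(x)=\prod_{a\in H}x_a$, and $k$-bounded means of degree at most $k$. Let $x^R$ be $x$ with the bits in $R$ flipped. For disjoint sets $R_1,\dots,R_j$, the generalized linkage test function of [CJK08] is
$$\mathfrak L^*(f,\mathcal R,x)=\sum_{I\subseteq[j]}(-1)^{|I|}f\big(x^{\bigcup_{i\in I}R_i}\big).$$
If $H$ misses some $R_i$, the terms of $\mathfrak L^*(\psi_H,\mathcal R,x)$ cancel in pairs. Hence $\mathfrak L^*(f,\mathcal R,x)=0$ whenever $f$ is unlinked and $R_i\subseteq S_i$ for all $i$.

**Proposition 1** ([OD14, Lemma 3.5]) *A non-zero $d$-bounded function is non-zero on at least a $2^{-d}$ fraction of the strings.*

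### 2.2 Null Designs

For real functions $\lambda,g$ on the cube, put $\langle\lambda,g\rangle=\sum_x\lambda(x)g(x)$. We call $\lambda$ a *null design of order $D$* if $\langle\lambda,g\rangle=0$ for every $g$ of degree less than $D$. If $g$ has degree at most $t\le D$, then $g\lambda$ is a null design of order $D-t$.

**Proposition 2** ([FP83]) *A non-zero null design of order $D$ has at least $2^D$ points in its support.*

Indeed, for $D\ge1$ some bit $x_a$ is non-constant on the support. The functions $(1\pm x_a)\lambda$ are then non-zero null designs of order $D-1$ with disjoint supports, and induction applies.

For a set $X$ of strings, let $Z_D(X)$ be the union of the supports of all null designs of order $D$ supported in $X$. These designs form a real vector space. A generic member of that space has support exactly $Z_D(X)$.

## 3 Optimal Generalized Linkage Test

### 3.1 A Biased Perturbation

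The test chooses $x$ uniformly from the whole cube. It puts each element of $S_i$ into $R_i$ independently with probability $2/3$. It answers YES if $\mathfrak L^*(f,\mathcal R,x)\ne0$.

**Lemma 4** *Let $F$ be non-constant and $d$-bounded. Let $u$ be a uniform string, and obtain $u'$ by flipping each bit of $u$ independently with probability $2/3$. Then $\Pr[F(u)\ne F(u')]\ge\frac43\,2^{-d}$.*

**Proof:** Suppose $d=1$. The differences $u_a-u'_a$ are independent and uniform on $\{-2,0,2\}$. Fix all of them except one whose coefficient in $F$ is non-zero. At most one of its three values gives $F(u)=F(u')$, which proves the bound $2/3$.

Suppose $d\ge2$ and put $\delta=2^{-d}$. Let $g_v$ be the indicator of $\{F=v\}$, and let $p_v$ be its mean. Proposition 1 gives $p_v\le1-\delta$ for all $v$, so $\sum_vp_v^2\le(1-\delta)^2+\delta^2$. Since $(-1/3)^{|H|}\le1/9$ for $H\neq\emptyset$, Parseval's identity gives
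$$\Pr[F(u)=F(u')]=\sum_v\sum_H\left(-\tfrac13\right)^{|H|}\widehat{g_v}(H)^2\le\sum_v\left(p_v^2+\tfrac19(p_v-p_v^2)\right).$$
The complementary probability is at least $\frac89(1-\sum_vp_v^2)\ge\frac{16}9\delta(1-\delta)\ge\frac43\delta$. ■

**Lemma 5** *If the linked part of $f$ is non-zero and $k$-bounded, the test answers YES with probability at least $(4/3)^j2^{-k}$.*

**Proof:** We use induction on $j$. For $j=0$, the linked part is $f$ and the claim is Proposition 1.

For $j\ge1$, write $f=\sum_{J\subseteq[n]\setminus S_1}F_J\psi_J$, where each $F_J$ depends only on the bits in $S_1$. Consider the sets $J$ that meet all of $S_2,\dots,S_j$ and have $F_J$ non-constant. There is at least one. Let $J^*$ be a largest one and put $k'=|J^*|$. Every non-constant term of $F_{J^*}$ comes from the linked part, so $F_{J^*}$ is $(k-k')$-bounded.

Let $u,u'$ be the restrictions of $x,x^{R_1}$ to $S_1$. Given $u$ and $u'$, the test coincides with the test for $S_2,\dots,S_j$ applied to
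$$f'=\sum_J\big(F_J(u)-F_J(u')\big)\psi_J.$$
The linked part of $f'$ with respect to these sets is $k'$-bounded. By Lemma 4 applied to $F_{J^*}$, it is non-zero with probability at least $\frac43 2^{k'-k}$. In that event, the test answers YES with probability at least $(4/3)^{j-1}2^{-k'}$. ■

This proves Theorem 1 (a). Repeating the test $\lceil 2^{-j}M_{k,j}\ln3\rceil$ times gives error probability at most $1/3$ with at most $3M_{k,j}$ evaluations.

### 3.2 Matching Lower Bound

We first remove adaptivity and two-sided error. The next lemma is a real analogue of a reduction of Ben-Sasson, Harsha, and Raskhodnikova [BHR05] for linear properties over finite fields. As usual, tests depend measurably on the values they receive.

Fix a linear space $V$ of functions. A set $X$ of strings *exposes* $h$ if no member of $V$ agrees with $h$ on $X$. Equivalently, some $\lambda$ supported in $X$ is orthogonal to $V$ and has $\langle\lambda,h\rangle\ne0$.

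**Lemma 6** *Suppose that every member of $V$ is a NO-instance. Let $h$ be a random function with finitely many possible outcomes. Let $\mathcal E$ be a set of outcomes for which $g+\theta h$ is a YES-instance for all $g\in V$ and $\theta>0$. If a test with at most $q$ evaluations has advantage $\beta$, then*
$$\beta\Pr[h\in\mathcal E]\le\max_{|X|\le q}\Pr[X\text{ exposes }h].$$

**Proof:** We may assume that the test makes exactly $q$ evaluations. Let $g$ be a standard Gaussian element of $V$. For a sequence $\mathbf x$ of $q$ strings, let $\pi(\mathbf x)$ be the probability that the test queries $\mathbf x$ on input $g$. For $y\in\mathbb R^q$, let $a_{\mathbf x}(y)$ be the probability that the test, when fed the answers $y$, queries $\mathbf x$ and answers NO.

Fix $h\in\mathcal E$. If $\mathbf x$ does not expose $h$, then $h$ agrees on $\mathbf x$ with some $v\in V$. As $\theta\to0$, the law of $g+\theta v$ tends to that of $g$ in total variation. Therefore
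$$\mathrm E\,a_{\mathbf x}\big((g+\theta h)|_{\mathbf x}\big)\to\mathrm E\,a_{\mathbf x}(g|_{\mathbf x}).$$
Summing over the finitely many such $\mathbf x$ gives
$$\liminf_{\theta\to0}\Pr[\text{NO on }g+\theta h]\ge\Pr[\text{NO on }g]-\pi\{\mathbf x:\mathbf x\text{ exposes }h\}.$$
Hence $\beta\le\pi\{\mathbf x:\mathbf x\text{ exposes }h\}$. The distribution $\pi$ does not depend on $h$, so averaging over $h$ finishes the proof. ■

We now define the hard instances. For a non-empty set $T$ of bit positions, choose $a,b\in T$ and a sign $\varepsilon$, independently and uniformly. We call $1+\varepsilon x_a$ a *single factor* on $T$ and $x_a+\varepsilon x_b$ a *pair factor* on $T$.

A *filter of length $t$* on disjoint sets $T_1,\dots,T_t$ is a product $\varphi$ of independent factors, one on each $T_i$. Each factor is single or pair with probability $1/2$. The filter has degree at most $t$, and $\Pr[\varphi(x)\ne0]=2^{-t}$ for every $x$.

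Let $n=k\nu$, and partition $[n]$ into sets $S_1,\dots,S_k$ of size $\nu$. The query concerns the first $j$ of them. For $r\le j$, define
$$h=\ell_1\cdots\ell_r\,\varphi,\tag{1}$$
where $\ell_i$ is a pair factor on $S_i$, $\varphi$ is a filter of length $t=k-r$ on $S_{r+1},\dots,S_k$, and all choices are independent. The function $h$ is $k$-bounded. With probability at least $1-k/\nu$, every pair factor has $a\ne b$. In that case $h$ is linked and has degree exactly $k$.

Call $\lambda$ *balanced in $S_i$* if it sums to zero over each class of strings that agree outside $S_i$.

**Lemma 7** *Let $X$ be a set of strings. With probability at least $1-|X|\,3^{-r}2^{-t}$, every $\lambda$ that is supported in $X$ and balanced in $S_1,\dots,S_r$ satisfies $\langle\lambda,h\rangle=0$.*

**Proof:** We first show that, for any set $A\subseteq\{\pm1\}^{S_1}$,
$$\Pr[\ell_1\text{ is non-constant on }A]\le|A|/3.\tag{2}$$
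Only $|A|=2$ needs an argument. Suppose the two strings differ in a fraction $\rho$ of the positions. If exactly one of $a,b$ is such a position, $\ell_1$ separates the strings. If both are, it separates them for exactly one sign. The probability is thus $2\rho(1-\rho)+\rho^2/2$, whose maximum is $2/3$.

We now bound the probability that a violating $\lambda$ exists, by induction on $r$. For $r=0$, a violation requires $\varphi(x)\ne0$ for some $x\in X$. This has probability at most $|X|2^{-t}$.

For $r\ge1$, write $h=\ell_1h'$, and write strings as $(\omega,z)$ with $\omega\in\{\pm1\}^{S_1}$. Put $X_\omega=\{z:(\omega,z)\in X\}$. Let $A$ be the set of $\omega$ for which some function supported in $X_\omega$ and balanced in $S_2,\dots,S_r$ is not orthogonal to $h'$. The set $A$ is independent of $\ell_1$, and induction gives
$$\mathrm E|A|\le|X|\,3^{-(r-1)}2^{-t}.$$

Suppose that $\lambda$ is a violation, and put $c_\omega=\langle\lambda(\omega,\cdot),h'\rangle$. Then $c_\omega=0$ outside $A$. Balance in $S_1$ gives $\sum_\omega c_\omega=0$, while $\sum_\omega\ell_1(\omega)c_\omega=\langle\lambda,h\rangle\ne0$. So $\ell_1$ is non-constant on $A$. By (2), this has probability at most $\mathrm E|A|/3$. ■

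**Proof of Theorem 1 (b) and (c):** Let $K=k$ for (b) and $K=k+\lceil0.6j\rceil$ for (c). In (c) we have $2^{K+1}>M_{k,j}$, so the claim is trivial for $q\ge2^{K+1}$. In both parts we may therefore assume $q<2^{K+1}$.

Let $V$ be the space of unlinked $K$-bounded functions, and take $h$ from (1) with $r=j$. Suppose that $|X|\le q$ and that $\lambda$ is supported in $X$ and orthogonal to $V$. For $i\le j$, let $\lambda_i$ be obtained by summing $\lambda$ over the bits in $S_i$.

Every $K$-bounded function that ignores $S_i$ lies in $V$. Hence $\lambda_i$ is a null design of order $K+1$. Its support has fewer than $2^{K+1}$ points, so $\lambda_i=0$ by Proposition 2. Thus $\lambda$ is balanced in $S_1,\dots,S_j$.

By Lemma 7, $X$ exposes $h$ with probability at most $q/M_{k,j}$. Lemma 6 gives $(1-k/\nu)\beta\le q/M_{k,j}$, and we let $\nu\to\infty$. The equality in (b) follows from (a), since $2^j<2^{k+1}$. ■

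## 4 Tests with Many Evaluations

For larger $q$, the null designs $\lambda_i$ above need not vanish. We show that the filter almost always removes them.

**Theorem 8** *Let $Z$ be the support of a non-zero null design of order $D$, and write $|Z|=Q\,2^D$. Let $\varphi$ be a filter of length $t\le D$, and let $p$ be the probability that $\varphi$ is non-zero somewhere on $Z$. For every integer $s$ with $1\le s\le t^2/(2000D)$,*
$$p^2\le2\,Q^{\log_2(2+2D/s)}\,e^{-s}.$$

The expected number of points of $Z$ on which $\varphi$ is non-zero is $Q2^{D-t}\ge1$. A union bound therefore gives nothing here.

The proof estimates $d_s(Z)$, the dimension of the space of restrictions to $Z$ of the $s$-bounded functions. Section 4.1 shows that $d_s(Z)$ is small if $Q$ is small. Section 4.2 shows that if $p$ is large, then $Z$ carries a distribution whose points are nearly orthogonal. This forces $d_s(Z)$ to be large.

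### 4.1 A Dimension Bound

The passage to a down-closed family in the next proof is standard; see [NW15, GGH+24].

**Lemma 9** *Let $Z$ be as in Theorem 8. For $1\le s<D$,*
$$d_s(Z)\le(eD/s)^s\,Q^{\log_2(1+D/s)}.$$

**Proof:** Let $\lambda$ be the null design. Multiplication by $\lambda$ is injective on $\mathbb R^Z$. It maps the functions of degree at most $s$ into the orthogonal complement of those of degree at most $D-1-s$. Hence
$$d_s(Z)\le|Z|-d_{D-1-s}(Z).\tag{3}$$

Order all monomials by degree and then lexicographically. Call a monomial *standard* if its restriction to $Z$ is not spanned by the restrictions of smaller monomials. Multiples of non-standard monomials are non-standard, and so is each $x_a^2$. The standard monomials thus correspond to a down-closed family $\Delta$ of sets. Exactly $d_i(Z)$ of its members have size at most $i$, and $|\Delta|=|Z|$. So the right side of (3) counts the members of size at least $D-s$.

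For $z\ge1$ and $\rho=\log_2(1+z)$, every down-closed family satisfies
$$\sum_{H\in\Delta}z^{|H|}\le|\Delta|^\rho.\tag{4}$$
This is clear on an empty ground set. Otherwise, fix an element, and suppose that $u$ members omit it and $v$ members contain it. Then $v\le u$, and induction bounds the sum by $u^\rho+zv^\rho$. Since $\rho\ge1$, convexity gives $(u+v)^\rho-u^\rho\ge(2v)^\rho-v^\rho=zv^\rho$. This proves (4).

With $z=D/s$, we conclude that
$$d_s(Z)\le z^{s-D}|Z|^\rho=z^s(1+1/z)^DQ^\rho\le(ez)^sQ^\rho.\qquad■$$

### 4.2 An Overlap Inequality

For the $i$th factor of the filter, define $\xi_i(x)=\varepsilon x_a$ if it is single and $\xi_i(x)=\varepsilon x_ax_b$ if it is a pair. The factor is non-zero at $x$ exactly when $\xi_i(x)=1$. The random functions $\xi_i$ are independent, and $\xi_i$ has the same law as $-\xi_i$. Put
$$\sigma_i(x,y)=\frac1{|T_i|}\sum_{a\in T_i}x_ay_a,\qquad\tau(x,y)=\sum_{i=1}^t\sigma_i(x,y).$$
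Then $\mathrm E[\xi_i(x)\xi_i(y)]=(\sigma_i(x,y)+\sigma_i(x,y)^2)/2$.

Let $\mathrm E_x$ denote expectation conditioned on $\varphi(x)\ne0$. This conditioning has density $\prod_i(1+\xi_i(x))$ and keeps the $\xi_i$ independent.

The next lemma is a weighted inequality of reverse hypercontractive type, and it tensorizes in the usual way [Bor82, MOS13]. Our use of it is modelled on the coding converses of [LHV20]. It was also suggested by the bounds in [HSS21] on weight distributions of linear codes that correct erasures well.

**Lemma 10** *For every string $x$ and all weights $w_y\ge0$ $(y\in Z)$, not all zero,*
$$\left(\mathrm E_x\left[\frac1{\sum_yw_y\prod_i(1+\xi_i(y)/4)}\right]\right)^{-1/2}\ge\mathrm E\sqrt{\sum_yw_y\,e^{\tau(x,y)/8}\prod_i(1+\xi_i(y))}.$$

**Proof:** First let $t=1$ and drop the index $i$. By homogeneity, assume $\sum_yw_y=1$. Write
$$\sigma_y=\sigma(x,y),\qquad\kappa_y=(\sigma_y+\sigma_y^2)/2,\qquad u_y=e^{\sigma_y/8}-1.$$
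As $|\sigma_y|\le1$, we have $|u_y|\le|\sigma_y|/7$ and $u_y\le\sigma_y/8+\sigma_y^2/64$. Therefore
$$u_y+u_y^2/6\le\kappa_y/4.\tag{5}$$
Define
$$A=\sum_yw_y\xi(y),\qquad B=\sum_yw_y(1+u_y)\xi(y),\qquad W=\sum_yw_y(1+u_y).$$
Then $|A|\le1$ and $|B|\le W\le8/7$. We must show that
$$\big(\mathrm E_x[(1+A/4)^{-1}]\big)^{-1}\ge\big(\mathrm E\sqrt{W+B}\big)^2.$$

By the symmetry of $\xi$, we have $\mathrm E_xA=\sum_yw_y\kappa_y$ and $\mathrm E_xA^2=\mathrm EA^2$. Also,
$$(1+A/4)^{-1}\le1-A/4+A^2/12,\qquad A^2\le2B^2+2\sum_yw_yu_y^2.$$
Using these, the inequality $1/m\ge2-m$ for $m>0$, and (5), we obtain
$$\begin{aligned}\big(\mathrm E_x[(1+A/4)^{-1}]\big)^{-1}&\ge1+\sum_y\frac{w_y\kappa_y}4-\frac{\mathrm EA^2}{12}\\&\ge1+\sum_yw_y\Big(\frac{\kappa_y}4-\frac{u_y^2}6\Big)-\frac{\mathrm EB^2}6\\&\ge W-\frac{\mathrm EB^2}6.\end{aligned}$$
On the other side, $B$ has the same law as $-B$, so
$$\begin{aligned}\big(\mathrm E\sqrt{W+B}\big)^2&\le\mathrm E\Big(\frac{\sqrt{W+B}+\sqrt{W-B}}2\Big)^2\\&=\mathrm E\,\frac{W+\sqrt{W^2-B^2}}2\le W-\frac{\mathrm EB^2}{4W}.\end{aligned}$$
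Since $4W\le6$, the case $t=1$ follows.

Now let $t>1$, and let $F$ be the denominator on the left side of the lemma. Let $\xi'=(\xi'_1,\dots,\xi'_{t-1})$ be an independent, unconditioned copy of the first $t-1$ functions. Put
$$w'_y=w_y\prod_{i<t}e^{\sigma_i(x,y)/8}(1+\xi'_i(y)),\qquad G_{\xi'}(\xi_t)=\sqrt{\sum_yw'_y(1+\xi_t(y)/4)}.$$
For fixed $\xi_t$, the induction hypothesis with weights $w_y(1+\xi_t(y)/4)$ gives
$$\big(\mathrm E_x[1/F\mid\xi_t]\big)^{-1/2}\ge\mathrm E_{\xi'}G_{\xi'}(\xi_t).$$

For positive functions $G$ of $\xi_t$, let $\mathcal N(G)=(\mathrm E_xG^{-2})^{-1/2}$, and let $\mathcal N(0)=0$. Each $G_{\xi'}$ is either positive or identically zero. The functional $\mathcal N$ is monotone and homogeneous, and it is superadditive by the reverse Minkowski inequality. Hence
$$(\mathrm E_x[1/F])^{-1/2}\ge\mathcal N(\mathrm E_{\xi'}G_{\xi'})\ge\mathrm E_{\xi'}\,\mathcal N(G_{\xi'}).$$
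Applying the case $t=1$ with weights $w'_y$ to each $\mathcal N(G_{\xi'})$ completes the induction. ■

**Lemma 11** *In the setting of Theorem 8, suppose $p>0$. There is a probability distribution $\mu$ on $Z$ such that, for independent $x,y$ drawn from $\mu$,*
$$\mathrm E\,e^{\tau(x,y)/16}\le Q/p^2.$$

**Proof:** Put $N=|Z|$, $L=2^{D-t}$, and $Y=\{y\in Z:\varphi(y)\ne0\}$. The set $Y$ is the support of a null design of order $D-t$. By Proposition 2, it is empty or has at least $L$ points.

Let $\chi_y=1/|Y|$ if $y\in Y$, and $\chi_y=0$ otherwise. Put $p_y=\mathrm E\chi_y$. Then $\sum_yp_y=p$ and $\sum_y\chi_y^2\le1/L$. Define
$$F=\frac1N\sum_{y\in Z}\prod_i(1+\xi_i(y)/4),\qquad m_x=\sum_yp_y\,e^{\tau(x,y)/16}.$$
Note that $F>0$ and $\mathrm EF=1$.

The product $\prod_i(1+\xi_i(y))$ equals $2^t$ on $Y$ and zero elsewhere on $Z$. By the Cauchy–Schwarz inequality,
$$\sum_{y\in Y}e^{\tau(x,y)/8}\ge L\Big(\sum_y\chi_y\,e^{\tau(x,y)/16}\Big)^2.$$
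So Lemma 10 with $w_y=1/N$ yields
$$\mathrm E_x[1/F]\le\frac N{2^tL\,m_x^2}.$$
A second use of Cauchy–Schwarz gives, for $x\in Z$,
$$p_x^2\le\mathrm E[\chi_x^2F]\cdot\mathrm E[\mathbf 1_{x\in Y}/F]=\mathrm E[\chi_x^2F]\cdot2^{-t}\,\mathrm E_x[1/F].$$
Combining the last two displays and summing over $x$,
$$\sum_xp_x^2m_x^2\le\frac N{4^tL}\,\mathrm E\Big[F\sum_x\chi_x^2\Big]\le\frac N{4^tL^2}.$$
It follows that $\sum_xp_xm_x\le N/(2^tL)=Q$. Take $\mu(x)=p_x/p$. ■

**Proof of Theorem 8:** Assume $p>0$, and let $x,y$ be independent samples from the distribution $\mu$ of Lemma 11. Consider the real symmetric matrix $C$ indexed by $Z$ with entries
$$C_{xy}=\sqrt{\mu(x)\mu(y)}\;\tau(x,y)^s.$$
Since $\tau(x,\cdot)^s$ has degree at most $s$, the rank of $C$ is at most $d_s(Z)$. Moreover, $\operatorname{tr}C=t^s$ and $\operatorname{tr}C^2=\mathrm E\tau^{2s}$. Cauchy–Schwarz on the non-zero eigenvalues gives the standard bound $(\operatorname{tr}C)^2\le\operatorname{rank}(C)\operatorname{tr}C^2$. Thus
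$$\mathrm E\tau^{2s}\ge t^{2s}/d_s(Z).$$

We can write $\tau(x,y)$ as an inner product of real vectors $v_x$ and $v_y$. Hence $\mathrm E\tau^i=\|\mathrm E\,v_x^{\otimes i}\|^2\ge0$ for all $i$, and we may keep a single term of the exponential series. With $(2s)!\le2s^{2s}$, this gives
$$\frac Q{p^2}\ge\frac{\mathrm E\tau^{2s}}{16^{2s}(2s)!}\ge\frac1{2d_s(Z)}\Big(\frac t{16s}\Big)^{2s}.$$
By Lemma 9,
$$p^2\le2\,Q^{\log_2(2+2D/s)}\Big(\frac{256\,e\,Ds}{t^2}\Big)^s.$$
The quantity in parentheses is at most $256e/2000<1/e$. ■

### 4.3 Proofs of the Lower Bounds

**Proof of Theorem 2:** We may assume $q\le M_{k,r}$. Let $V$ be the space of unlinked $k$-bounded functions, and take $h=\ell_1\cdots\ell_r\varphi$ from (1). Fix a set $X$ with $|X|\le q$. For $i\le r$, let $X_i$ be the projection of $X$ that deletes the bits in $S_i$, and put $Z_i=Z_{k+1}(X_i)$. The filter ignores $S_1,\dots,S_r$, so it is defined on each $X_i$.

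Suppose that $X$ exposes $h$ through $\lambda$, and that $\varphi$ vanishes on every $Z_i$. As in Section 3.2, summing $\lambda$ over the bits in $S_i$ gives a null design $\lambda_i$ of order $k+1$. It is supported in $Z_i$.

Put $\lambda'=\lambda\cdot\mathbf 1_{\varphi\ne0}$. Summing $\lambda'$ over the bits in $S_i$ gives $\lambda_i\cdot\mathbf 1_{\varphi\ne0}=0$. Thus $\lambda'$ is balanced in $S_1,\dots,S_r$, and $\langle\lambda',h\rangle=\langle\lambda,h\rangle\ne0$. By Lemma 7,
$$\Pr[X\text{ exposes }h]\le\frac q{M_{k,r}}+\sum_{i=1}^r\Pr[\varphi\text{ is non-zero somewhere on }Z_i].\tag{6}$$

Apply Theorem 8 to each non-empty $Z_i$, with
$$D=k+1,\qquad t=k-r,\qquad s=\lfloor t^2/(2000D)\rfloor.$$
Here $1\le Q\le(3/2)^r$ and $t\ge(1-10^{-4})k$. For large $k$, we have $s\ge k/2001$ and $\log_2(2+2D/s)\le12$. The square of each probability in the sum is therefore at most
$$2\exp\Big(\frac{12\ln(3/2)}{10^4}\,k-\frac k{2001}\Big)\le2e^{-k/10^5}.$$
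For large $k$, the sum in (6) is at most $e^{-k/10^6}$. Lemma 6 and the limit $\nu\to\infty$ give the stated bound on $\beta_{k,j}(q)$.

A test with error probability at most $1/3$ has advantage at least $1/3$. It therefore needs $q\ge M_{k,r}/4$ when $k$ is large. The upper bound $3M_{k,j}$ was proved in Section 3.1. ■

**Proof of Theorem 3:** Let $V$ be the space of $(k-1)$-bounded functions. Let $t=k$ for (a) and $t=\lfloor\gamma k\rfloor-1$ for (b). Take a filter $\varphi$ of length $t$ on sets of size $2k$. With probability at least $1/2$, every pair factor has $a\ne b$. In this event, $\varphi$ has degree exactly $t$ and is non-zero on exactly $2^{n-t}$ strings.

For (a), let $h=\varphi$. In the event above, $g+\theta h$ has degree exactly $k$ for all $g\in V$ and $\theta>0$.

For (b), let $h=\varphi\zeta$, where $\zeta$ is a fixed function whose $2^n$ values are linearly independent over $\mathbb Q$. On any set of more than $\dim V$ strings, the members of $V$ satisfy a common non-trivial rational linear relation. Since $\varphi$ has integer values, a member of $V$ agrees with $h$ on at most $\dim V$ points of the support of $\varphi$. For large $n$, we have $\dim V\le(n+1)^k\le2^{n-t-1}$. So in the event above, every $g+\theta h$ differs from every member of $V$ on at least a fraction $2^{-t-1}\ge2^{-\gamma k}$ of the strings.

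In both cases, a set $X$ can expose $h$ only if $\varphi$ is non-zero somewhere on $Z_k(X)$. Put
$$\alpha=\log_2(2+8000/\gamma^2),\qquad c=\frac{\gamma^2}{4000\,\alpha},$$
and suppose that $|X|\le(2+c)^k$. If $Z_k(X)$ is non-empty, apply Theorem 8 with $D=k$ and $s=\lfloor t^2/(2000k)\rfloor$. For large $k$, we have $s\ge\gamma^2k/4000$ and $1\le Q\le e^{ck/2}$. Hence
$$p^2\le2Q^\alpha e^{-s}\le2e^{-\gamma^2k/8000}.$$
By Lemma 6, a test with at most $(2+c)^k$ evaluations has advantage at most $2\sqrt2\,e^{-\gamma^2k/16000}$. This is less than $1/3$ for large $k$. ■

## 5 Remarks on Query Complexity

The lower bounds for bounded error do not need long strings. Taking $\nu=2k$ loses only a factor of two in the advantage. Hence the $\Omega$-bounds in Theorems 1 (c) and 2, as well as Theorem 3 (a), already hold for $n=2k^2$. Some condition on the sizes of the sets is necessary, because singletons cost only $\mathcal O(2^k)$ evaluations.

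In the reduction of [CJK08], the test of Section 3.1 lowers the price of a bounded-error cross-membership query from $\mathcal O(8^k)$ to $\mathcal O(3^k)$. By Theorem 2, no implementation valid for all $k$-bounded functions reaches $2^k\,\mathrm{poly}(k)$. This does not conflict with the bound $\mathcal O(mk\log n)$ of [AZKK19], since the hard functions have very many non-zero coefficients.

The flipping probability $2/3$ appears in both halves of the argument. It makes each difference $u_a-u'_a$ uniform on three values in Lemma 4. It is also the value of $\rho$ that attains equality in (2).

## 6 Conclusion

We determined the optimal success probability of the generalized linkage test with $2^j$ evaluations for all $j\le k$. We also showed that repeating this test is optimal up to a constant factor when $j\le k/10^4$. The constant $10^{-4}$ has not been optimized.

For larger $j$, we have not determined the bounded-error complexity on $k$-bounded functions. At $j=k$, it lies between $\Omega((2+c)^k)$ and $\mathcal O(3^k)$. By Theorem 1 (c), a test with $o(3^k)$ evaluations would have to exploit the degree bound on the unlinked terms. The optimal base of the exponential in Theorem 3 also remains open.
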